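\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label=\rm(\roman*)}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}

\begin{document}

\begin{center}
{\Large\bf The Tail of a Smoothed Discrete Risk: Sharp Continuity
Corrections, a Hidden Pareto Law, and Inflated Variances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small
{\bf\em Abstract\/}.
The smoothed quantile function of a claim count $Y$ defines a continuous
risk $Y^*$. \citet{ybz23} found on automobile data that $Y^*$ has larger
tail probabilities than $Y$. We ask when this must happen and how large the
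excess is. If a decreasing probability mass function drops by a factor
$\kappa$ at a threshold in the upper half of the distribution, then the
largest continuity correction that is always conservative is exactly
$\min\{1/2,\,1-1/\kappa\}$. For Poisson and negative binomial counts and
their zero-inflated versions, the correction $1/2$ is conservative at all
such thresholds in the truncation window once the window is wide enough. The
excess is large, because smoothing turns a geometric tail into a Pareto tail
of index one. For every count distribution and every $p>1$, the $p$th moment
of $Y^*$ converges to the finite $p$th moment of $Y$ as the window widens if
and only if $\EE\exp(cY^{p-1})<\infty$ for all $c>0$. For tails with
exponential rate $\theta$, the variance is inflated in the limit by exactly
$(2\log 2)/\theta$.

\medskip

{\bf\em Keywords\/}. Beta Distribution; Claim Counts; Continuity Correction;
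Smoothed Quantiles; Tail Probabilities.
}
\end{quote}

\section{Introduction and Motivation}

The Value-at-Risk of a claim count $Y$ is a step function of the probability
level. \citet{wh11} removed the steps by averaging the quantile function
against a beta density, building on \citet{s77} and \citet{hd82}.
\citet{br23} brought the method to risk measurement. \citet{ybz23}
established its large-sample theory for counts with infinite support, which
are first truncated to a window of $k$ standard deviations around the mean.

The smoothed curve is the quantile function of a continuous variable $Y^*$,
so it also produces tail probabilities. \citet[Section~5.3]{ybz23} compared
$\PP\{Y^*>j+1/2\}$ with $\PP\{Y>j\}$ at an integer threshold $j$, and
compared $\PP\{Y^*>a\}$ with linear interpolation at non-integer thresholds
$a$. The smoothed value was larger in all twelve of their comparisons, once
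by a factor of almost four, and they described the method as conservative.
This leads to the question of the present paper:
\begin{quote}
When is smoothing guaranteed to overstate the tail, and how much risk does
it add?
\end{quote}

Smoothing is not always conservative: a four-point counterexample appears in
Section~\ref{s3.1}. We find the exact continuity correction that is safe for
every window. The customary value $1/2$ is safe when the claim frequencies
at least halve at the threshold, and the factor two cannot be lowered. The
result is deterministic, so it applies to samples as well as to populations.
For the standard claim count models, we also show that the halving condition
is unnecessary when the window is wide.

As $k$ grows, the smoothed curve approaches the original step function, and
one might expect the added risk to disappear. This is true for the mean and
the Expected Shortfall, but not in general. For the standard models and a
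window of $d$ points, we prove that
\[
\PP\{Y^*>a\}\sim\frac{1}{d\,\log\big(1/\PP\{Y>a\}\big)}
\qquad\text{when }\log d\ll a\ll d .
\]
Polynomial moments of $Y^*$ are therefore governed by exponential moments of
$Y$, and we give necessary and sufficient conditions for their convergence.
For example, the zero-inflated negative binomial model of \citet{ybz23} has
variance $1.04$, while the variance of its smoothed version tends to $3.04$.

The closest earlier inequality is the mean--median inequality for the beta
distribution \citep{gm77,vz79}, which gives the case $j=0$ of
Theorem~\ref{t3.1}(i). Refinements and related results are due to
\citet{pyy89}, \citet{aow21}, \citet{w23} and \citet{l26}. They concern one
beta probability at a time. Our question involves a sum of arbitrarily many,
and the terms beyond the first can reverse the inequality. The smoothing map
is also known in approximation theory as the Beta operator \citep{l72},
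which converges uniformly on continuous functions. Here it acts on step
functions whose height may grow as fast as the index of the operator. We
know of no earlier result on the direction of the tail error at general
thresholds, or on the convergence of the moments of $Y^*$.

Section~\ref{s2} contains the definitions and two lemmas on beta
distributions. In Section~\ref{s3}, we determine the direction of the tail
error, and in Section~\ref{s4}, its size. Section~\ref{s5} applies the
results to the data and models of \citet{ybz23}, and Section~\ref{s6}
concludes.

\section{Smoothed Discrete Risks}\label{s2}

\subsection{The Smoothed Variable}

Let $Y$ be a non-constant variable with values in $\{0,1,2,\ldots\}$,
probability mass function (p.m.f.) $f_j=\PP\{Y=j\}$, and tail
$S_j=\PP\{Y>j\}$. For a window $\{0,\ldots,d-1\}$ of positive probability,
where $d\ge2$, put
\begin{equation}\label{sj}
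s_j=\PP\{Y>j\mid Y\le d-1\}=\frac{(S_j-S_{d-1})_+}{1-S_{d-1}},
\qquad\text{so that}\qquad S_j-S_{d-1}\le s_j\le S_j .
\end{equation}
The design of \citet{ybz23} gives this window, with
$d=\lfloor\mu_Y+k\sigma_Y\rfloor+1$, whenever $\mu_Y-k\sigma_Y<0$. Here
$\mu_Y$ and $\sigma_Y$ are the mean and standard deviation of $Y$. The
condition holds in all their examples, and for every $Y$ of finite variance
once $k$ is large. Thus $k\to\infty$ means $d\to\infty$. We work with $d$
directly, which requires no moment assumptions.

Put $m=d+1$. For $0<v<1$, let $Z_v$ be a beta variable with parameters $mv$
and $m(1-v)$, and let $g_v(s)=\PP\{Z_v\le s\}$. Then $\EE Z_v=v$ and
$\Var(Z_v)\le v/m$. After summation by parts, the smoothed quantile of
\citet[Section~2.2]{ybz23} at level $1-v$ is
\begin{equation}\label{T}
T(v)=\sum_{j\ge0}g_v(s_j)=\EE\big[\#\{j\ge0:s_j\ge Z_v\}\big].
\end{equation}
The smoothed variable is $Y^*=T(V)$, where $V$ is uniform on $(0,1)$. Its
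sample version $\widehat Y^*$ is obtained by using the empirical
distribution in place of that of $Y$.

The family $Z_v$ has a strictly monotone likelihood ratio in $v$. Hence $T$
is continuous and strictly decreasing as soon as some $s_j$ lies in $(0,1)$,
and then
\begin{equation}\label{sign}
\PP\{Y^*>a\}-v\quad\text{and}\quad T(v)-a\quad\text{have the same sign.}
\end{equation}

\subsection{Beta Inequalities}

For fixed $v$, write
$K(z)=v\log\frac vz+(1-v)\log\frac{1-v}{1-z}$, which is positive for
$z\ne v$. The first lemma compares the two sides of $Z_v$ by reflection, in
the spirit of \citet{vz79}, after weighting by the distance from the mean.

\begin{lemma}\label{l2.1}
Let $0<v\le1/2$ and $X=Z_v-v$.
\begin{enumerate}
\item The density of $X$ is non-increasing on $(0,\infty)$.
\item If $\psi\ge0$ is non-increasing on $(0,\infty)$, then
$\EE\big[|X|\psi(|X|);X<0\big]\ge\EE\big[X\psi(X);X>0\big]$.
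\item $\displaystyle \PP\{X<0\}-\PP\{X>0\}\ge
\frac{(1-2v)m}{3v^2}\,\EE\big[|X|^3;X<0\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ be the density of $Z_v$. Part (i) follows from
\[
z(1-z)\,b'(z)/b(z)=(m-2)(v-z)-(1-2v).
\]
Put $\tau(x)=\EE[X;X>x]$. Since $\EE X=0$, we have
$\tau(-x)=\EE[|X|;X<-x]$ for $x\ge0$. Pearson's identity
$\big(z(1-z)b(z)\big)'=m(v-z)b(z)$ gives
\begin{equation}\label{tau}
\tau(z-v)=z(1-z)b(z)/m=\tau(0)e^{-mK(z)},\qquad 0<z<1.
\end{equation}
For $0<x<v$,
\[
\frac{d}{dx}\big(K(v-x)-K(v+x)\big)
=\frac{2(1-2v)x^2}{(v^2-x^2)\big((1-v)^2-x^2\big)}
\ge\frac{2(1-2v)x^2}{v^2}.
\]
Also, $\tau(-x)=0$ for $x\ge v$. Consequently,
\begin{equation}\label{refl}
\tau(x)-\tau(-x)\ge\frac{2(1-2v)m}{3v^2}\,x^3\,\tau(-x)\ge0,\qquad x>0.
\end{equation}
The two expectations in part (ii) are integrals of $\psi$ with respect to
measures on $(0,\infty)$ that have the same mass $\tau(0)$ and have tails
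$\tau(-x)$ and $\tau(x)$, respectively. By \eqref{refl}, the first measure
is stochastically smaller, which proves (ii). Finally, Fubini's theorem
gives $\PP\{\pm X>0\}=\int_0^\infty(\tau(0)-\tau(\pm x))x^{-2}\,dx$.
Integrating \eqref{refl} against $x^{-2}$ proves (iii).
\end{proof}

The next bounds are standard. The first is the Chernoff bound for beta
distributions; see \citet{hd22} for sharper versions.

\begin{lemma}\label{l2.2}
For $0<s<v<1$, we have $g_v(s)\le e^{-mK(s)}$. For all $s\in[0,1]$,
\begin{equation}\label{pow}
g_v(s)\le(es/v)^{mv}\quad(0<v<1),\qquad
g_v(s)\ge s^{mv}\quad(0<v\le1/2).
\end{equation}
\end{lemma}

\begin{proof}
Write $Z_v=G_1/(G_1+G_2)$, where $G_1$ and $G_2$ are independent gamma
variables of shapes $mv$ and $m(1-v)$. For $t=(v-s)/(s(1-s))$, Markov's
inequality gives $g_v(s)\le\EE e^{t(sG_2-(1-s)G_1)}=e^{-mK(s)}$. Since
$K(s)\ge v\log(v/s)-v$, the upper bound in \eqref{pow} follows for $s<v$,
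and it is trivial otherwise. If $v\le1/2$, then $m(1-v)\ge1$, so $Z_v$ is
stochastically smaller than a beta variable with parameters $mv$ and $1$.
This is the lower bound.
\end{proof}

We record one consequence. If $d\to\infty$ and $s_j\to S_j$ for every $j$,
then
\begin{equation}\label{point}
T(v)\longrightarrow T_\infty(v):=\#\{j:S_j>v\}
\qquad\text{for }v\notin\{S_0,S_1,\ldots\}.
\end{equation}
Indeed, each of the first $T_\infty(v)$ terms of \eqref{T} tends to one.
Fewer than $d$ other terms are non-zero, and they are uniformly
exponentially small in $m$. Since $T_\infty(V)$ is distributed as $Y$, the
variable $Y^*$ converges to $Y$ in distribution. By monotonicity, $T$ stays
bounded on every interval $[\delta,1)$ with $\delta>0$.

\section{Direction of the Tail Error}\label{s3}

\subsection{Arbitrary Windows}\label{s3.1}

Consider the p.m.f.\ $(1/2,1/6,1/6,1/6)$ on $\{0,1,2,3\}$ and take $k=\pi$.
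Then $d=5$, no mass is truncated, and
\[
T(1/6)=3-(1/2)^5-(2/3)^5-(5/6)^5=2.435\ldots<2.5 .
\]
By \eqref{sign}, $\PP\{Y^*>2.5\}<1/6=\PP\{Y>2\}$. Thus smoothing can
understate the tail of a non-increasing p.m.f.

What matters is how sharply the p.m.f.\ drops at the threshold. For
$0<s_j<1$, define
\[
h_j^-=\min_{1\le l\le j}\frac{s_{j-l}-s_j}{l},\qquad
h_j^+=\max_{l\ge1}\frac{s_j-s_{j+l}}{l},\qquad
\kappa_j=\frac{h_j^-}{h_j^+},
\]
with $h_0^-=\kappa_0=\infty$. If $f_1\ge f_2\ge\cdots$, then simply
$\kappa_j=f_j/f_{j+1}$ for $j\ge1$.

\begin{theorem}\label{t3.1}
Let $c(\kappa)=\min\{1/2,\,1-1/\kappa\}$.
\begin{enumerate}
\item For every distribution and every window, if $0<s_j\le1/2$ and
$\kappa_j\ge1$, then
\[
\PP\{Y^*>j+c(\kappa_j)\}\ge s_j .
\]
In particular, $\PP\{Y^*>j+1/2\}\ge s_j$ if $\kappa_j\ge2$.
\item For every $\kappa\in[1,\infty)$ and $c>c(\kappa)$, there are a
non-increasing p.m.f., a window containing its support, and a threshold $j$
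such that $\kappa_j=\kappa$, $0<s_j\le1/2$, and $\PP\{Y^*>j+c\}<s_j$.
\item If $0<s_j<1$, $\kappa_j\ge1$, and $h_j^+=s_j-s_{j+1}$, then
\[
\PP\{Y^*>j+t\}\ge(1-t)s_j+ts_{j+1},\qquad 0\le t<1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part (i), put $\kappa=\min\{\kappa_j,2\}$, $c=1-1/\kappa$, $h=h_j^+$,
$v=s_j$, and $X=Z_v-v$. By \eqref{T},
\[
T(v)-j-c=\EE R(X),\qquad R(x)=\#\{i\ge0:s_i\ge v+x\}-j-c,
\]
so we must show that $\EE R(X)\ge0$. We have $s_{j+l}\ge v-lh$ for $l\ge0$,
and $s_{j-l}\ge v+l\kappa h$ for $1\le l\le j$. Hence
\begin{align*}
R(-x)&\ge\lfloor x/h\rfloor+1/\kappa\ge\kappa^{-1}\max\{1,x/h\},&&0<x<v,\\
R(x)&\ge-c-\lfloor x/(\kappa h)\rfloor,&&x>0 .
\end{align*}
Lemma~\ref{l2.1}(ii) with $\psi(x)=\kappa^{-1}\max\{1/x,1/h\}$ now yields
\[
\EE R(X)\ge\EE\big[D\big(X/(\kappa h)\big);X>0\big],\qquad
D(w)=\max\{1-c,w\}-c-\lfloor w\rfloor .
\]
By Lemma~\ref{l2.1}(i), the density of $X$ on $(0,\infty)$ is a mixture of
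indicators of intervals starting at zero. It is therefore enough to show
that $\int_0^WD(w)\,dw\ge0$ for all $W>0$. On $[0,1)$ we have
$D\ge1-2c\ge0$. For $W\ge1$ with fractional part $u$, the identity
$D(w)=(1-c-w)_++(w-\lfloor w\rfloor-c)$ gives
\[
\int_0^WD(w)\,dw=\frac{(1-c)^2}{2}+\lfloor W\rfloor\Big(\frac12-c\Big)
+\frac{u^2}{2}-cu\ge\frac{(1-c)^2-c^2}{2}\ge0 .
\]
This proves part (i).

For part (ii), first let $\kappa\le2$. Fix $0<\gamma<1/8$, put $v=\gamma/m$
and $j=d-2$, and take
\[
f_1=\cdots=f_{d-2}=\kappa v,\qquad f_{d-1}=v,
\]
with the remaining mass at zero. This p.m.f.\ is non-increasing,
$\kappa_j=\kappa$, and $s_{j-l}=v(1+l\kappa)$. As $d\to\infty$, the variable
$mZ_v$ converges in distribution to a gamma variable $G$ of shape $\gamma$.
Since $j+1-T(v)=\sum_{l=0}^j\PP\{Z_v>s_{j-l}\}$, Fatou's lemma gives
\[
\liminf_{d\to\infty}\big(j+1-T(v)\big)
\ge\sum_{l\ge0}\PP\{G>\gamma+l\kappa\gamma\}
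\ge\frac{\EE(G-\gamma)_+}{\kappa\gamma}
=\frac{\gamma^\gamma e^{-\gamma}}{\kappa\,\Gamma(1+\gamma)} .
\]
The last expression tends to $1/\kappa>1-c$ as $\gamma\downarrow0$. Thus
$T(s_j)<j+c$ for small $\gamma$ and large $d$, as required.

If $\kappa>2$, fix the p.m.f.\ on $\{0,1,2\}$ with $f_0=f_1=\kappa f_2$ and
take $j=1$. As $d\to\infty$, asymptotic normality of $Z_{s_1}$ gives
$T(s_1)\to3/2<1+c$. This proves part (ii).

For part (iii), put $h=s_j-s_{j+1}$. The assumptions say that
$s_i\ge s_j-(i-j)h$ for all $i\ge0$. If $z\in(0,1)$ and
$i=\#\{l:s_l\ge z\}$, then $z>s_i$, and so $i\ge j+(s_j-z)/h$. Substituting
$z=Z_v$ with $v=s_j-th$ and taking expectations, we get $T(v)\ge j+t$.
Relation \eqref{sign} completes the proof.
\end{proof}

Both examples in part (ii) have mean less than $(d-1)/2$ for large $d$.
Their windows therefore arise from $\mu_Y\pm k\sigma_Y$ for a suitable
irrational $k$, and the theorem is sharp within the design of \citet{ybz23}.

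\subsection{Wide Windows}

Poisson and negative binomial (NB) distributions need not satisfy
$\kappa_j\ge2$. The next theorem covers all of them, together with their
zero-inflated versions ZIP and ZINB. It compares $Y^*$ with the untruncated
risk, and one window size works for all thresholds.

\begin{theorem}\label{t3.2}
Suppose that $f_j>0$ for all $j$ and $S_{j+1}/S_j\to q\in[0,1)$. There is
$d_0$ such that, for all $d\ge d_0$ and all $0\le j\le d-2$,
\begin{enumerate}
\item $\PP\{Y^*>j+1/2\}>\PP\{Y>j\}$ if $S_j<1/2$,
\item $\PP\{Y^*>j+1/2\}<\PP\{Y>j\}$ if $S_j>1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $v=S_j$ and $\gamma=mv$. By \eqref{sign}, we need the sign of
\begin{equation}\label{A}
A:=T(v)-j-\frac12=\Big(g_v(s_j)-\frac12\Big)+\sum_{l\ge1}g_v(s_{j+l})
-\sum_{l=1}^j\PP\{Z_v>s_{j-l}\}.
\end{equation}
The number $\rho=\sup_iS_{i+1}/S_i$ is less than one, and \eqref{sj} gives
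\begin{equation}\label{geo}
0\le S_i-s_i\le\rho^{d-1}\quad(i\ge0),\qquad
s_{j-l}\ge(1-\rho)\rho^{-l}v\quad(0\le l\le j).
\end{equation}
Below, $c$ and $C$ denote positive constants that depend only on the
distribution of $Y$.

If part (i) fails, there is a sequence of pairs $(d,j)$ with $d\to\infty$,
$v<1/2$, and $A\le0$, along which $\gamma$ converges in $[0,\infty]$. We
rule out the three possible cases.

\smallskip
{\em Case 1: $\gamma\to\infty$.}
Both parameters of $Z_v$ tend to infinity, so $(Z_v-v)/\sqrt{v(1-v)/m}$ is
asymptotically standard normal. Also, $1-2v$ is bounded away from zero,
because the $S_i$ accumulate only at zero. Lemma~\ref{l2.1}(iii) and Fatou's
lemma show that eventually
\begin{equation}\label{med}
g_v(v)-1/2\ge c\,\gamma^{-1/2}.
\end{equation}
Eventually $v\ge1/m$, so $\rho^{d-1}=o(v)$. By \eqref{tau} and
$\tau(0)\le v$, the density of $Z_v$ is at most $4m$ on $[v/2,v]$. Hence
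$g_v(v)-g_v(s_j)\le4m\rho^{d-1}$. Moreover,
\[
s_{j-l}-v\ge(\rho^{-l}-1)v-\rho^{d-1}\ge c\rho^{-l}v,\qquad 1\le l\le j,
\]
so Chebyshev's inequality bounds the last sum in \eqref{A} by $C/\gamma$.
Therefore $A\ge c\gamma^{-1/2}-C/\gamma-4m\rho^{d-1}$. This is eventually
positive, because $\gamma\to\infty$ and $\gamma\le m$.

\smallskip
{\em Case 2: $\gamma\to\gamma_0\in(0,\infty)$.}
Now $j\to\infty$, and $mZ_v$ converges in distribution to a gamma variable
$G$ of shape $\gamma_0$. By \eqref{geo}, $ms_j\to\gamma_0$ and
$ms_{j\pm l}\to\gamma_0q^{\pm l}$ for $l\ge1$, where $q^{-l}=\infty$ if
$q=0$. Markov's inequality and \eqref{geo} give
$\PP\{Z_v>s_{j-l}\}\le\rho^l/(1-\rho)$. Applying Fatou's lemma to the first
sum in \eqref{A} and dominated convergence to the second, we obtain
\[
\liminf A\ge\Big(\PP\{G\le\gamma_0\}-\frac12\Big)
+\sum_{l\ge1}\Big(\PP\{G\le\gamma_0q^l\}-\PP\{G>\gamma_0q^{-l}\}\Big).
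\]
The density of $\log(G/\gamma_0)$ is proportional to
$\exp\{\gamma_0(x-e^x)\}$. For $x>0$, it is strictly larger at $-x$ than at
$x$, since $\sinh x>x$. Thus the first bracket is positive and all the
others are non-negative.

\smallskip
{\em Case 3: $\gamma\to0$.}
Here
\[
\EE\sqrt{Z_v}=\frac{\Gamma(\gamma+1/2)\,\Gamma(m)}
{\Gamma(\gamma)\,\Gamma(m+1/2)}\le\frac{C\gamma}{\sqrt m}.
\]
Markov's inequality and \eqref{geo} give
$\PP\{Z_v>s_{j-l}\}\le C\sqrt\gamma\,\rho^{l/2}$ for $0\le l\le j$. Hence
$A\ge1/2-C\sqrt\gamma$, which is eventually positive. This proves part (i).

\smallskip
Part (ii) concerns finitely many $j$, so we may fix one. Applying
\eqref{med} to $1-Z_v$ gives $g_v(s_j)\le g_v(v)\le1/2-c/\sqrt m$. By
Lemma~\ref{l2.2}, the first sum in \eqref{A} is at most
$d\,e^{-mK(S_{j+1})}$. Thus $A<0$ for large $d$.
\end{proof}

\section{Size of the Tail Error}\label{s4}

\subsection{A Hidden Pareto Law}

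When $mv$ is small, bounds \eqref{pow} show that even a tiny tail
probability can contribute almost a full unit to $T(v)$. The next lemma
describes the resulting limit. It allows the truncated distribution to vary
with $d$.

\begin{lemma}\label{l4.1}
Let $d,a,L\to\infty$ with $\log d=o(L)$, let $B\in(0,\infty]$, and put
$\lambda(t)=L^{-1}\log(1/s_{\lfloor ta\rfloor})\in[0,\infty]$. Suppose that
$\lambda(t)\to t$ for $0<t<B$, that $\lambda(t)\to\infty$ for $t>B$, and
that eventually $\lambda(t)\ge\sqrt t/2$ for all $t\ge2$. Then, for every
$y>0$,
\[
\frac1a\,T\Big(\frac{y}{mL}\Big)\longrightarrow\frac{1-e^{-By}}{y}.
\]
\end{lemma}

\begin{proof}
For $v=y/(mL)$, we have $T(v)/a=\int_0^\infty g_v(s_{\lfloor ta\rfloor})\,dt$.
By \eqref{pow}, the integrand lies between $e^{-y\lambda(t)}$ and
$(emL/y)^{y/L}e^{-y\lambda(t)}$. The factor $(emL/y)^{y/L}$ tends to one,
and dominated convergence gives the limit $\int_0^Be^{-yt}\,dt$.
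\end{proof}

\begin{theorem}\label{t4.2}
Suppose that $\ell(t)=-\log\PP\{Y>t\}$ is regularly varying with index one.
Let $a,d\to\infty$ with $\log d=o(\ell(a))$ and $d/a\to B\in(1,\infty]$.
Then
\[
\PP\{Y^*>a\}\sim\frac{y_B}{d\,\ell(a)},
\]
where $y_B$ is the positive root of $y=1-e^{-By}$, and $y_\infty=1$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l4.1} with $L=\ell(a)$. For $0<t<B$, regular variation
gives $\ell(d-1)-\ell(ta)\to\infty$. Hence
$s_{\lfloor ta\rfloor}\sim S_{\lfloor ta\rfloor}$ and $\lambda(t)\to t$. For
$t>B$, eventually $s_{\lfloor ta\rfloor}=0$. Potter's bound
\citep[Theorem~1.5.6]{bgt87} gives $\ell(ta)/\ell(a)\ge\sqrt t/2$ for all
$t\ge1$ and large $a$, and $\lambda(t)\ge\ell(ta)/\ell(a)$.

The limit $(1-e^{-By})/y$ decreases strictly from $B$ to zero and equals one
at $y_B$. By \eqref{sign}, $\PP\{Y^*>a\}$ is eventually larger than $y/(mL)$
if $y<y_B$, and smaller if $y>y_B$. Since $m\sim d$, the result follows.
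\end{proof}

For NB and ZINB counts, $\ell(t)\sim\theta t$ for some $\theta>0$, and so
$\PP\{Y^*>a\}\sim1/(\theta da)$ when $\log d\ll a\ll d$. This is a Pareto
tail of index one. For Poisson and ZIP counts, the corresponding expression
is $1/(da\log a)$.

\subsection{Moments}

The next theorem needs no regularity assumption on $Y$.

\begin{theorem}\label{t4.3}
Let $p>1$ and $d\to\infty$.
\begin{enumerate}
\item If $\EE Y<\infty$, then $\int_0^1|T(v)-T_\infty(v)|\,dv\to0$. Hence
the mean and every Expected Shortfall of $Y^*$ converge to those of $Y$.
\item $\EE(Y^*)^p$ stays bounded if and only if $\EE\exp(cY^{p-1})<\infty$
for some $c>0$.
\item $\EE(Y^*)^p\to\EE Y^p<\infty$ if and only if
$\EE\exp(cY^{p-1})<\infty$ for every $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M>1$. By \eqref{pow}, $g_v(s)\le M^{-mv}$ when $v\ge eMs$, so
$\int_0^1g_v(s)\,dv\le eMs+1/(m\log M)$. Fewer than $m$ of the $s_j$ are
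non-zero, and therefore
\[
\sum_{j\ge j_0}\int_0^1g_v(s_j)\,dv\le eM\sum_{j\ge j_0}S_j+\frac1{\log M}.
\]
The right side is made arbitrarily small by choosing first $M$ and then
$j_0$. For fixed $j$, the integral tends to $S_j$. Thus $\EE Y^*\to\EE Y$,
and part (i) follows from \eqref{point} and Scheff\'e's lemma.

We next prove necessity in parts (ii) and (iii). Let $i=d-1$ be large, with
$f_i>0$. Then $s_j\ge f_i$ for all $j<i$. By \eqref{pow},
$T(v)\ge if_i^{mv}\ge i/e$ whenever $v\le1/(m\log(1/f_i))$. Hence
\begin{equation}\label{low}
\EE\big[(Y^*)^p;\,Y^*\ge i/e\big]\ge\frac{(i/e)^p}{(i+2)\log(1/f_i)} .
\end{equation}
If the moments are bounded, then $f_i\le\exp(-c\,i^{p-1})$ for some $c>0$
and all large $i$. If they converge to $\EE Y^p<\infty$, then the variables
$(Y^*)^p$ are uniformly integrable, since $Y^*$ converges to $Y$ in
distribution. The left side of \eqref{low} then tends to zero, and the same
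bound on $f_i$ holds eventually for every $c>0$. These bounds imply the
stated exponential moments.

For sufficiency, we derive an upper bound that will also be used in
Section~\ref{s4.3}. Suppose that
\begin{equation}\label{hyp}
s_j\le C\exp(-2\eta j^{p-1})\quad\text{for all }j,\qquad
s_j=0\quad\text{for }j>H .
\end{equation}
Let $J(v)$ be the least integer $j\ge1$ with $C\exp(-\eta j^{p-1})\le v/e$.
This function does not depend on $d$. It grows like a power of $\log(1/v)$,
so all its powers are integrable on $(0,1)$. For $j\ge J(v)$, bound
\eqref{pow} gives $g_v(s_j)\le\exp(-\eta mvj^{p-1})$. Comparing the sum with
an integral, we get
\[
T(v)\le J(v)+H\phi_p(\eta mvH^{p-1}),\qquad
\phi_p(y)=\int_0^1\exp(-yt^{p-1})\,dt .
\]
Since $\phi_p\le1$ and $\phi_p(y)=O(y^{-1/(p-1)})$, the function $\phi_p^p$
is integrable on $(0,\infty)$. For $0\le w<\delta\le1$, it follows that
\begin{equation}\label{up}
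\int_w^\delta T(v)^p\,dv\le2^{p-1}\left(\int_0^\delta J(v)^p\,dv
+\frac{H}{\eta m}\int_{\eta mwH^{p-1}}^\infty\phi_p(y)^p\,dy\right).
\end{equation}

If $\EE\exp(2\eta Y^{p-1})<\infty$, then \eqref{hyp} holds with $H=d<m$ by
Markov's inequality. Taking $w=0$ and $\delta=1$ proves part (ii). If $\eta$
can be arbitrarily large, we choose first $\eta$ and then $\delta$ to make
$\int_0^\delta T^p$ as small as we wish, uniformly in $d$. On $[\delta,1)$,
the convergence in \eqref{point} is bounded. This proves part (iii).
\end{proof}

\subsection{Variance Inflation}\label{s4.3}

By Theorem~\ref{t4.3}, the variance is recovered exactly when the moment
generating function of $Y$ is finite everywhere. Exponential tails form the
borderline case. We now find the exact excess, both for the population and
for the distribution fitted to a sample.

\begin{theorem}\label{t4.4}
Suppose that $-\log S_j\sim\theta j$, where $0<\theta<\infty$.
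\begin{enumerate}
\item As $d\to\infty$,
\[
\Var(Y^*)\longrightarrow\Var(Y)+\frac{2\log2}{\theta}.
\]
\item Let $\widehat Y^*$ be built from the first $n$ terms of an i.i.d.\
sequence of copies of $Y$, using any data-dependent window size $d_n$ that
tends to infinity almost surely. Then the variance of the fitted
distribution satisfies, almost surely,
\[
\Var(\widehat Y^*)=\Var(Y)
+\frac{2\log2}{\theta}\,\min\Big\{1,\frac{\log n}{\theta d_n}\Big\}+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $N=d$ in part (i). In part (ii), put $d=d_n$ and
$N=\min\{d,(\log n)/\theta\}$, and let $s_j$ denote the empirical truncated
tail. We first show that the following statements hold, almost surely in
part (ii):
\begin{itemize}
\item[(a)] $s_j\to S_j$ for every $j$;
\item[(b)] for each $\varepsilon\in(0,1)$, there is $C_\varepsilon<\infty$,
independent of $d$ and $n$, such that
$s_j\le C_\varepsilon e^{-(1-\varepsilon)\theta j}$ for all $j$;
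\item[(c)] for $t>1$, eventually $s_{\lfloor tN\rfloor}=0$;
\item[(d)] for $0<t<1$, $\log(1/s_{\lfloor tN\rfloor})/(\theta N)\to t$.
\end{itemize}
In part (i), all four follow from \eqref{sj} and the assumption on $S_j$.

In part (ii), statement (a) follows from the Glivenko--Cantelli theorem. By
the strong law, the sample means of $e^{(1-\varepsilon)\theta Y}$ are almost
surely bounded in $n$, so Markov's inequality gives (b). Statement (c) is
clear when $N=d$. When $N=(\log n)/\theta$, it follows from (b), because a
non-zero $s_j$ is at least $1/n$.

To prove (d), fix a rational $\varepsilon\in(0,1)$. For all $j$ beyond some
$j_\varepsilon$, the interval $(j,(1+\varepsilon)j]$ has probability at
least $S_j/2$. If also $j\le(1-\varepsilon)(\log n)/\theta$ and $n$ is
large, then $nS_j\ge n^{\varepsilon/2}$. A binomial variable with mean $\mu$
falls below $\mu/2$ with probability at most $e^{-\mu/8}$. By a union bound
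and the Borel--Cantelli lemma, almost surely for all large $n$, each of
these intervals has empirical probability at least $S_j/4$. Given $t<1$,
choose $\varepsilon$ with $(1+\varepsilon)t<1-\varepsilon$. For
$j=\lfloor tN\rfloor$, the interval eventually lies in the window, so
$s_j\ge S_j/4$. Together with (b), this gives (d).

The rest of the proof is deterministic. Passing to subsequences, we may
assume that $N/m\to\omega\in[0,1]$. Fix $M>0$ and $\delta\in(0,1)$, and
split $\int_0^1T^2$ at $w=M/(m\theta N)$ and at $\delta$. The first piece is
\[
\int_0^wT(v)^2\,dv=\frac{N}{m\theta}\int_0^M
\Big\{\frac1N\,T\Big(\frac{y}{m\theta N}\Big)\Big\}^2dy
\longrightarrow\frac\omega\theta\int_0^M\Big(\frac{1-e^{-y}}{y}\Big)^2dy .
\]
Indeed, (c) implies that eventually $T\le2N$, which settles the case
$\omega=0$. If $\omega>0$, then (c) and (d) allow us to use
Lemma~\ref{l4.1} with $a=N$, $L=\theta N$, and $B=1$, and bounded
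convergence applies.

For the middle piece, we use \eqref{up} with $p=2$, $\eta=\theta/4$, and
$H=2N$:
\[
\int_w^\delta T(v)^2\,dv\le2\int_0^\delta J(v)^2\,dv
+\frac{16}{\theta}\int_{M/2}^\infty\phi_2(y)^2\,dy .
\]
This bound tends to zero as $\delta\to0$ and $M\to\infty$. The last piece
tends to $\int_\delta^1T_\infty^2$ by (a) and \eqref{point}. Since
$\int_0^\infty(1-e^{-y})^2y^{-2}\,dy=2\log2$, we conclude that
\[
\int_0^1T(v)^2\,dv\longrightarrow\EE Y^2+\frac{2\omega\log2}{\theta}.
\]
Bounded second moments and \eqref{point} give $\int_0^1T\to\EE Y$, and both
parts follow.
\end{proof}

For the window $\overline Y\pm k_n\widehat\sigma$ with non-random
$k_n\to\infty$, we have $d_n\sim k_n\sigma_Y$. Under the assumption of
Theorem~\ref{t4.4}, the fitted variance is then consistent if and only if
$k_n/\log n\to\infty$. If the window ends at the largest observation, the
estimates in the proof show that $d_n\sim(\log n)/\theta$, and the full
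excess remains.

\section{Data and Model Examples}\label{s5}

\subsection{Automobile Portfolios}

Table~\ref{tab1} is computed from the four data sets in
\citet[Table~5.1]{ybz23}. Their windows contain all observations, so the
$s_j$ are the ordinary empirical tail probabilities.

\begin{table}[h!]
\centering
\caption{The quantities in Theorem~\ref{t3.1} for the automobile portfolios.}
\label{tab1}
\medskip
\begin{tabular}{|c|ccc|}
\hline
Data Set & $s_0$ & $s_1$ & $\kappa_1$\\
\hline\hline
O  & 0.171 & 0.032 & $1317/239=5.51$\\
M1 & 0.186 & 0.047 & $1317/379=3.47$\\
M2 & 0.186 & 0.047 & $1317/279=4.72$\\
M3 & 0.186 & 0.047 & $1317/239=5.51$\\
\hline
\end{tabular}
\end{table}

In each portfolio, the frequencies of one and of two accidents exceed all
later frequencies, so $h_j^+=s_j-s_{j+1}$ for $j=0,1$.
Theorem~\ref{t3.1}(i) thus covers the comparison at the threshold $0$, and
Theorem~\ref{t3.1}(iii) covers those at $0.21$ and $1.29$. This accounts for
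the direction of all twelve comparisons in \citet[Table~5.3]{ybz23}. Their
entries are bootstrap means, and the inequalities hold in every resample
that meets the same conditions.

\subsection{Claim Count Models}

Theorem~\ref{t3.2} applies to all four models simulated by \citet{ybz23},
which are listed in Table~\ref{tab2}. For $j\ge1$, their ZIP model has
$\kappa_j=j+1$, and their ZINB model has exactly the critical value
$\kappa_j=2$. Both have $s_0\le0.2$. For these two models,
Theorem~\ref{t3.1} gives $\PP\{Y^*>j+1/2\}\ge s_j$ for every $j$ and every
window.

\begin{table}[h!]
\centering
\caption{Limits of the variance and third moment of $Y^*$ as $k\to\infty$.}
\label{tab2}
\medskip
\begin{tabular}{|l|ccc|}
\hline
Model & $\Var(Y)$ & $\lim\Var(Y^*)$ & $\lim\EE(Y^*)^3$\\
\hline\hline
Poisson$(\lambda=9)$ & 9 & 9 & $\infty$\\
ZIP$(\lambda=1,\,c=0.8)$ & 0.53 & 0.53 & $\infty$\\
NB$(r=9,\,\beta=1)$ & 18 & 20 & $\infty$\\
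ZINB$(r=1,\,\beta=1,\,c=0.8)$ & 1.04 & 3.04 & $\infty$\\
\hline
\end{tabular}
\end{table}

The first two variance limits follow from Theorem~\ref{t4.3}. The other two
models have $\theta=\log2$, so the excess in Theorem~\ref{t4.4} is exactly
$2$. The last column follows from \eqref{low}, because
$\log(1/f_i)=o(i^2)$ in all four models.

\section{Summary and Concluding Remarks}\label{s6}

We have found the sharp continuity correction under which smoothed tail
probabilities are conservative for every window. For the standard claim
count models and wide windows, the usual correction is conservative at all
thresholds in the window with tail probability below one half. The added
tail is heavy. It leaves the mean and the Expected Shortfall intact in the
limit, but higher moments are recovered only under exponential moment
conditions.

The heavy tail arises because the beta parameter $mv$ vanishes as $v\to0$,
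and it can be removed. Add a fixed $\varepsilon>0$ to both beta parameters.
The new beta variable has mean at least $v/2$, so the upper bound in
\eqref{pow} becomes $(2es/v)^{mv+\varepsilon}$. Under \eqref{hyp}, the
modified quantile is then at most
$J(v/2)+\sum_{j\ge1}\exp(-\varepsilon\eta j^{p-1})$, and \eqref{point} still
holds. By dominated convergence, all moments converge for every model in
Table~\ref{tab2}. We do not claim that this modification remains
conservative.

Two matters are left open. The window size $d_0$ in Theorem~\ref{t3.2} comes
from a compactness argument and is not explicit. Also, we have not studied
the second empirical finding of \citet{ybz23}, that smoothed tail estimates
have smaller coefficients of variation.

\begin{thebibliography}{99}

\bibitem[Arab et al.(2021)]{aow21}
Arab, I., Oliveira, P.E., and Wiklund, T. (2021). Convex transform order of
Beta distributions with some consequences. {\em Statistica Neerlandica\/},
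75. arXiv:2005.08204.

\bibitem[Bingham et al.(1987)]{bgt87}
Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987). {\em Regular
Variation\/}. Cambridge University Press.

\bibitem[Brazauskas and Ratnam(2023)]{br23}
Brazauskas, V. and Ratnam, P. (2023). Smoothed quantiles for measuring
discrete risks. {\em North American Actuarial Journal\/}, 27, 253--277.

\bibitem[Groeneveld and Meeden(1977)]{gm77}
Groeneveld, R.A. and Meeden, G. (1977). The mode, median, and mean
inequality. {\em The American Statistician\/}, 31, 120--121.

\bibitem[Harrell and Davis(1982)]{hd82}
Harrell, F.E. and Davis, C.E. (1982). A new distribution-free quantile
estimator. {\em Biometrika\/}, 69, 635--640.

\bibitem[Henzi and D\"umbgen(2022)]{hd22}
Henzi, A. and D\"umbgen, L. (2022). Various new inequalities for beta
distributions. arXiv:2202.06718.

\bibitem[Lupa\c{s}(1972)]{l72}
Lupa\c{s}, A. (1972). {\em Die Folge der Betaoperatoren\/}. Dissertation,
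Universit\"at Stuttgart.

\bibitem[Lyon(2026)]{l26}
Lyon, R.F. (2026). A simple improvement on Kerman's approximation to the
median of the beta distribution. arXiv:2610.33859.

\bibitem[Payton et al.(1989)]{pyy89}
Payton, M.E., Young, L.J., and Young, J.H. (1989). Bounds for the difference
between median and mean of beta and negative binomial distributions.
{\em Metrika\/}, 36, 347--354.

\bibitem[Stigler(1977)]{s77}
Stigler, S.M. (1977). Fractional order statistics, with applications.
{\em Journal of the American Statistical Association\/}, 72, 544--550.

\bibitem[van Zwet(1979)]{vz79}
van Zwet, W.R. (1979). Mean, median, mode II. {\em Statistica
Neerlandica\/}, 33, 1--5.

\bibitem[Wang and Hutson(2011)]{wh11}
Wang, D. and Hutson, A.D. (2011). A fractional order statistic towards
defining a smooth quantile function for discrete data. {\em Journal of
Statistical Planning and Inference\/}, 141, 3142--3150.

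\bibitem[Wiklund(2023)]{w23}
Wiklund, T. (2023). Another look at binomial and related distributions
exceeding values close to their centre. arXiv:2308.05435.

\bibitem[Yu et al.(2023)]{ybz23}
Yu, D., Brazauskas, V., and Zitikis, R. (2023). Measuring discrete risks on
infinite domains: theoretical foundations, conditional five number
summaries, and data analyses. arXiv:2304.02723.

\end{thebibliography}

\end{document}
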